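# Influence Maximization under Weakly Dynamic Perception: Near-Optimal Guarantees without Order Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** When adoptions change users' preferences and influence strength, a campaign's outcome depends on the order in which promotions arrive. The known approximation ratio for this problem decays exponentially with cascade depth. We give a guarantee for weak dynamics that is independent of the network and the number of promotions. Suppose there are $m$ items, and the adoption and association rates on each arc, as well as the item importances, lie within a factor $\kappa$. Suppose also that perception changes each rate by a factor of at most $1+\delta$, where $\delta\le 1/(400\kappa^4m^4)$. Then rescheduling the seeds changes the spread by a factor $1\pm O(\delta\kappa^3m^3)$, and a randomized polynomial-time algorithm achieves ratio $1-1/e-O(\delta\kappa^3m^3)-\epsilon$. A polynomial relation between $\delta$ and $\kappa$ is necessary: with two items, general seed costs and some $\kappa=O(\delta^{-2})$, the problem is NP-hard to approximate within $|V|^{1-\epsilon}$. The method also extends the approximation guarantee of Mossel and Roch to single-item cascades whose order dependence is at most $1/15$ of the overlap between two attempts.

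## I. Introduction

*Influence maximization* (IM) asks which users to seed so that word of mouth produces the most adoptions. Its classical $(1-1/e)$ guarantee [2]–[4] has two hypotheses. Influence must have diminishing returns, and a user's chance of adopting must be independent of the order in which her friends approach her.

Campaigns for related items violate the second hypothesis. A user who has just bought a phone responds differently to earphones. Teng et al. [1] model this as *Influence Maximization based on Dynamic Personal Perception* (IMDPP), in which adoptions update preferences, influence strength and item associations over a sequence of promotions. They state a $|V|^{1-\epsilon}$ hardness result, using zero association probabilities and preferences that jump from 0 to 1. For positive probabilities, they give the ratio
$$\left(1-1/\sqrt e-\epsilon\right)\min\{(P_{\rm minpref}P_{\rm minact})^c,\;P_{\rm minext}^c\},$$
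where $c$ is the cascade depth and the $P$'s are the smallest probabilities of each kind. This leaves open whether any fixed amount of dynamic perception permits a constant ratio on all networks.

Even very weak dynamics raise three challenges. (i) *Accumulation along a cascade*: a cascade changes the perceptions of the users it passes through. Freezing the probabilities can therefore misjudge the spread by a factor $|V|^{1-\epsilon}$. (ii) *Interference between seeds*: an additional seed can reverse arrival orders throughout the network, so monotonicity and submodularity are unavailable. (iii) *Choice of timing*: the algorithm must compete with every schedule.

We address them by tracking the *credit* of each seed, the expected importance of the adoptions descending from it. Give one part of a cascade a head start of one step. The order of events inside each part stays the same. Where the two parts meet, the earlier one takes credit from the later one, and every side effect of the new order can be charged to this transfer. A part can lose only the credit it has, so the side effects do not accumulate with depth.

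The contributions are as follows. The precise models, including our conventions for IMDPP, are in Sec. III.

- For $m$ items with $\kappa$-balanced, $\delta$-dynamic rates and $\delta\le1/(400\kappa^4m^4)$, we obtain ratio $1-1/e-240\,\delta\kappa^3m^3-\epsilon$. The network, seed costs and number of promotions are arbitrary, and perception may raise some rates while lowering others.
- For the single-item general cascade model with nonnegative overlaps that are symmetric within a factor $1+\delta$, where $\delta\le1/15$, we obtain ratio $1-1/e-9\delta-\epsilon$. The case $\delta=0$ is the setting of [4].
- In both regimes, the ratio is never below $0.22-\epsilon$. Moving all seeds into one promotion changes the spread by a fraction of at most $120\,\delta\kappa^3m^3$ or $4.5\,\delta$, respectively.
- With general seed costs, we prove $|V|^{1-\epsilon}$ hardness for two items, every fixed $\delta\in(0,1]$ and some $\kappa=O(\delta^{-2})$. The same hardness holds for single-item decreasing cascades with a large constant $\delta$.

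## II. Related Work

Kempe, Kleinberg and Tardos introduced the general cascade model and obtained ratio $1-1/e-\epsilon$ for its decreasing case [2], [3]. Mossel and Roch [4] extended this to all submodular activation functions. These results assume order independence, and their proofs use it to insert seeds in stages. Beating $1-1/e$ is NP-hard already for independent cascades [2], [17].

For interacting items, Lu et al. [5] obtain submodularity for special parameters, which Chen and Zhang [6] characterize. Elsewhere, [5] uses a sandwich of submodular functions, whose ratio depends on the instance. Banerjee et al. [7] achieve $1-1/e-\epsilon$ for welfare by bundling, assuming a supermodular utility common to all users. We allow personal interactions of either sign, provided they are weak.

Several other notions of being close to a tractable model give no constant ratio. Li et al. [8] prove polynomial hardness for almost submodular thresholds, and Schoenebeck and Tao [9] do so for every fixed 2-quasi-submodular rule. He and Kempe [10] show that small changes in probabilities can change the spread drastically. Our hardness proof follows [8], [9] in amplifying a weak effect into an AND gate, and restores signals in the manner of von Neumann [16].

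Our final greedy step combines sequence submodularity [11], [12] with Sviridenko's enumeration [13]. Attributing adoptions to sources appears in [14], [15], and Sec. V-B differentiates a product measure as in Russo's formula [18]. The new ingredient is Theorem 2, which controls all credits under a change of timing.

## III. Problem Formulation

Let $G=(V,E)$ be a directed network without self-loops, with $n=|V|$, and let $I$ be a set of $m$ items. A *pair* $(u,x)\in V\times I$ promotes once, in the step after $u$ adopts $x$. Each promotion begins with its seeds adopting their items and ends when a step yields no adoption. Seeding an already adopted pair has no effect.

**Definition 1 (Perception model).** Suppose $(u,x)$ promotes along $e=(u,v)$, and the adoption sets of $u$ and $v$ at the start of the step are $A'$ and $A$. For each $y\notin A$, an independent trial makes $v$ adopt $y$ with probability $1-\exp(-h_e(x,y;A',A))$. The *rates* $h_e$ are positive and finite. The instance is

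- *$\kappa$-balanced* if any two rates on the same arc are within a factor $\kappa$, and each importance $w_x$ lies in $[1,\kappa]$;
- *$\delta$-dynamic* if, for fixed $e,x,y$, changing $(A',A)$ changes the rate by a factor of at most $1+\delta$.

In the notation of [1], the trial has probability $P_{\rm act}P_{\rm pref}$ when $y=x$ and $P_{\rm ext}$ otherwise. We take perceptions to be functions of the adoption sets. As in the analysis of [1, Lemma 1], an association trial takes place whether or not $v$ already owns $x$. Unlike that analysis, we do not let a reseeded pair promote again. Balance requires all associations to be positive, but places no restriction on the overall strength of an arc.

**Definition 2 (Cascade model).** There is one item, of importance 1. An attempt by $u$ on $v$ succeeds with probability $p_v(u,F)$, where $F$ is the set of in-neighbors that have already failed [2]. Simultaneous attempts are processed in a fixed order at $v$. For distinct in-neighbors $u,u'\notin F$, the *overlap*
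$$\omega_v(u,u';F)=p_v(u,F)-\bigl(1-p_v(u',F)\bigr)\,p_v(u,F\cup\{u'\})$$
is the chance of success that $u$ loses by letting $u'$ go first. The instance is *$\delta$-dynamic* if always
$$0\le\omega_v(u,u';F)\le(1+\delta)\,\omega_v(u',u;F).$$

Swapping two attempts changes the probability that one succeeds by the difference of their overlaps. Thus $\delta=0$ expresses order independence together with local submodularity.

**Definition 3 (Problem).** Given costs $c_{u,x}>0$, a budget $b$ and $T$ promotions, choose a seed group $S=\{(u,x,t)\}$ of cost at most $b$. The goal is to maximize $\sigma(S)$, the expected total importance of all adopted pairs.

**Definition 4 (Tame instance).** Define the following parameters.

| Model | $M$ | $\eta$ | $\zeta$ |
|---|---|---|---|
| Perception | $\kappa m$ | $80\delta M^3$ | $7\delta M$ |
| Cascade ($\kappa=m=1$) | $1$ | $3\delta$ | $0$ |

An instance is *tame* if $\eta\le1/(5M)$. This means $\delta\le1/(400M^4)$ in the perception model and $\delta\le1/15$ in the cascade model. In both, $\zeta\le\eta/10$.

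**Example 1.** Let $v$ have in-neighbors $u,u'$, with $u'$ first in ties. Every attempt on $v$ succeeds with probability $1/2$, except that $p_v(u,\{u'\})=(1-\delta)/2$. The overlaps are $(1+\delta)/4$ and $1/4$. Add sure arcs $s\to u$, $u\to u'$ and $t\to u'$, and sure arcs from $v$ to many leaves. Seeding $\{s\}$ activates $v$ with probability $3/4$. Seeding $\{s,u'\}$, $\{s,t\}$ or $\{s,t,u'\}$ gives $(3-\delta)/4$. Hence, for any $\delta>0$, the spread can fail to be monotone and fail to be submodular. ∎

**Example 2.** Take two items and a path of length $\lceil e^{(4+\delta)h}\rceil$, where $h$ is large. All rates equal $(1+\delta)h$ if the sender owns both items, and $h$ otherwise. This instance is tame for $\delta=10^{-4}$. From a user with both items, the cascade dies before reaching another such user with probability at most
$$e^{-4(1+\delta)h}+2e^{-2(1+\delta)h}\cdot2e^{-2h}\le5e^{-(4+2\delta)h}.$$
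It therefore crosses the path with probability $1-o(1)$. With rates frozen at $h$, it dies at each step with probability at least $e^{-4h}$, and crosses with probability at most $\exp(-e^{\delta h})$. After polynomially many leaves are attached at the end, the true spread is $\Omega(n)$ and the frozen spread is $O(n^\epsilon)$. ∎

**Theorem 1.** *There is an absolute constant $K$ such that, for every $\epsilon>0$, the problem is NP-hard to approximate within $n^{1-\epsilon}$ in each of the following cases, even with $T=1$:*

*(a) the perception model with two items, any fixed $\delta\in(0,1]$ and $\kappa\ge K/\delta^2$;*

*(b) the cascade model with $\delta=999$ and $p_v(u,F)$ nonincreasing in $F$.*

*Proof.* We use two components. A *wire of probability $p$* is an independent-cascade arc, so sure wires into a node compute OR. An *AND gate* is a constant-size network with two inputs. It never fires without an input, fires with probability at most $0.001$ on one input, and fires with probability at least $0.999$ on both. We pad with sure wires so that each node can be activated in only one step. We first give the reduction and then build the components.

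*Reduction.* Take a Set Cover instance with $q$ elements and bound $k$, and let $w$ be its size, assumed large. Create a node of cost 1 for each set. All other nodes cost $k+1$, and the budget is $k$. The element node $a_i$ is the OR of the sets containing $i$.

Create rows $0,\dots,q+w$ of $w$ nodes each. Every node of row 0 is the OR of all set nodes. A node of row $i\ge1$ has two private samplers, each receiving a wire of probability $6/w$ from every node of row $i-1$. The node is the AND of its samplers, followed when $i\le q$ by a second AND with $a_i$. The OR of the last row feeds $s^{\lceil2/\epsilon\rceil}$ leaves, where $s=\mathrm{poly}(w)$ counts all other users.

Suppose a fraction $z$ of row $i-1$ is active. A sampler fires with probability between $1-e^{-6z}$ and $6z$. The nodes of row $i$ then fire independently, with probability

- at least $0.98$, if $z\ge0.9$ and either $a_i$ is active or $i>q$;
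- at most $0.001$, if $i\le q$ and $a_i$ is inactive;
- at most $36z^2+0.012z\le z/2$, if $z\le0.01$ and $i>q$;
- at most $z/2+0.001\le0.006$, if $z\le0.01$ and $i\le q$.

By Hoeffding's inequality, a cover keeps $z\ge0.9$ in all rows with probability $1-e^{-\Omega(w)}$. If element $i$ is uncovered, then $z\le0.01$ from row $i$ onward with probability $1-e^{-\Omega(w)}$. While this holds, the expected number of active nodes halves in each of the last $w$ rows, so the leaves are reached with probability $e^{-\Omega(w)}$. The optimum is thus $\Omega(n)$ if a cover exists and $O(s)=O(n^{\epsilon/2})$ otherwise.

*Components for (b).* Independent-cascade nodes have symmetric, nonnegative overlaps. Let $a\ominus a'$ be a node that processes $a'$ first. A first attempt succeeds with probability 1 if made by $a$ and $0.001$ if made by $a'$, and a second attempt always fails. Its overlaps are 1 and $0.001$. Checking the four inputs shows that $a\ominus(a\ominus a')$ is an AND gate.

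*Components for (a).* Use items $x,y$ of importance 1. A sure wire is an arc with all rates $w$. Its head, when promoted, adopts both items except with probability $2e^{-w}$. These exceptions have total probability $o(1/n)$, so we may treat an active node as adopting both items together. Set nodes have only sure outgoing wires, so one seeded item activates them adequately. A wire of probability $p<1$ is an arc with all rates $-\frac14\ln(1-p)$ into a new user, followed by a sure wire. Rounding these rates to polynomially many bits has negligible effect, and we may assume that $\delta$ is rational.

First build a *weak gate* with arcs $a\to g$, $a'\to g$ and $g\to g'$, followed by a sure wire. On $(a,g)$, set $h(x,x)=1$. On $(a',g)$, set $h(y,y)=1$. On $(g,g')$, set $h(y,y)=1+\delta$ if $g$ owns $x$, and 1 otherwise. The other nine rates equal
$$\lambda=\frac{1}{144000\,d^2},\qquad\text{where } d=\lceil120/\delta\rceil.$$
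The construction is $(2/\lambda)$-balanced, and $2/\lambda=O(\delta^{-2})$.

Let $F_{aa'}$ be the firing probability on inputs $(a,a')$. Then $F_{00}=0$ and $F_{10}\le4\lambda$. If $\lambda$ were zero, we would have $F_{01}=(1-1/e)^2$ and $F_{11}=F_{01}\bigl(1+(1-e^{-\delta})/e\bigr)$. The nine small rates change each value by at most $9\lambda$. Hence $F_{11}\ge1/3$ and $F_{01}\le(1-\delta/12)F_{11}$.

A level-0 circuit is a wire of probability $1/d$ from $a'$. A level-$j$ circuit has three weak gates, each with first input $a$ and with its own level-$(j-1)$ circuit as second input. Their outputs are joined by wires of probability $1/(3F_{11})$. Its firing probability $z_j$ behaves as follows.

- With both inputs, $z_j\ge z_{j-1}-z_{j-1}^2/3$, so $z_d\ge2/(3d)$.
- With only $a'$, $z_j\le(1-\delta/12)z_{j-1}$, so $z_d\le e^{-10}/d$.
- With only $a$, $z_0=0$ and $z_j\le z_{j-1}+12\lambda$, so $z_d\le12\lambda d$.

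The OR of $12d$ independent level-$d$ circuits fires with probability at least $1-e^{-8}$, at most $12e^{-10}$, and at most $144\lambda d^2=0.001$ in these three cases. It is an AND gate. ∎

## IV. Approximation Algorithm

### A. Algorithm Overview

Our algorithm, *Sequential Evaluation and Joint Launch* (SEJL), evaluates seeds as though each had its own promotion. For a sequence $\pi$ of distinct pairs, let $f(\pi)$ be the spread when they are seeded one per promotion. Write $\Delta(j\mid\pi)=f(\pi j)-f(\pi)\ge0$. These promotions occur only in simulation, so their number may exceed $T$.

The simulations use the true dynamic probabilities, which addresses the first challenge. We will show that $\Delta$ has approximately diminishing returns, which addresses the second. For the third, we show that all schedules of the same pairs have nearly equal spread.

### B. Algorithm Description

**Algorithm 1: SEJL**

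1. For every sequence $P$ of at most three distinct pairs with cost at most $b$:
   - Set $\pi\leftarrow P$, and let $U$ contain all other pairs.
   - While $U\ne\emptyset$, remove from $U$ a pair $j$ maximizing $\widehat\Delta(j\mid\pi)/c_j$, and append it to $\pi$ if the budget permits.
2. Among the resulting sequences, take one maximizing $\widehat f(\pi)$.
3. Seed all its pairs in the first promotion.

Here $\widehat\Delta$ and $\widehat f$ are nonnegative Monte Carlo averages with additive error at most $\tau=\epsilon/(4nm)$. There are $O((nm)^5)$ estimates of variables in $[0,\kappa nm]$. By Hoeffding's inequality, $\mathrm{poly}(n,m,\kappa,1/\epsilon)$ simulations make them all accurate with high probability.

### C. Theoretical Results

From now on the instance is tame. We first extend the diffusion so that some pairs can wait while others promote.

A *configuration* $X$ records the adoption sets and, in the cascade model, the failed sets. It assigns a *label* from a finite set to every adopted pair, and marks as *pending* the pairs that have yet to promote. In the perception model, a pending pair $(u,x)$ also carries a *snapshot* $A'\ni x$, which serves as the sender's set in its rates.

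To *fire* a set of pending pairs is to let exactly those pairs promote for one step, after which they are no longer pending. Each newly adopted pair becomes pending, takes its user's updated adoption set as its snapshot, and inherits the label of its *parent*. In the cascade model, the parent is the pair whose attempt succeeded. In the perception model, we realize a trial of rate $h$ as a Poisson process of rate $h$ on $[0,1]$. The trial succeeds if it has a point, and the earliest point determines the parent. If the rates aimed at a pair are $h_i$, with sum $H$, then
$$\Pr[\text{the parent is }i]=h_i\,\frac{1-e^{-H}}{H}.\tag{1}$$

Color each label blue or red. Let $XJ$, $XB$ and $XR$ be the random configurations obtained by firing all, the blue, and the red pending pairs. Let $XZ$ result from seeding a set $Z$ of labeled pairs, whose new members become pending with their users' updated sets as snapshots. Operations are read from left to right. Ordinary diffusion repeats $J$ and ends within $L=nm+1$ steps.

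**Definition 5 (Credit).** The vector $\Phi(X)$ gives, for each label, the expected total importance of the pairs carrying it at the end of ordinary diffusion from $X$. For random $X$, we also average over $X$. The *credit* $\chi_i(X)$ of a pending pair $i$ is the expected importance of $i$ and its descendants.

Ordinary diffusion ignores labels. Relabeling a pending pair $i$ therefore moves exactly $\chi_i$ from one coordinate of $\Phi$ to another. Also,
$$\chi_i\le\kappa\,\chi_j\quad\text{for pending pairs }i,j\text{ of the same user}.\tag{2}$$
Indeed, their importances are within a factor $\kappa$. Given the unlabeled result of the next step, so are their chances of being the parent of any new pair, by (1).

**Definition 6 (Transfer).** An *exact transfer of size $g$* is a vector $\mathbf d$ whose blue coordinates are nonnegative with sum $g$ and whose red coordinates are nonpositive with sum $-g$. A *transfer of size $g$* is a vector $\mathbf d+\mathbf e$ with $\|\mathbf e\|_1\le\eta g$. We write $X\preceq Y$ if $\Phi(Y)-\Phi(X)$ is a transfer.

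Sums and averages of transfers are transfers, with their sizes summed or averaged. A transfer raises the blue total and lowers the red total by at least $(1-\eta)g$ each. It changes the overall total by at most $\eta g$.

**Theorem 2 (Head start).** *In a tame instance, the following hold for every configuration $X$ and every coloring.*

*(a) $X\preceq XB$.*

*(b) If $X'$ differs from $X$ only in the snapshots of a set $Q$ of pending pairs, then $\|\Phi(X')-\Phi(X)\|_1\le\zeta\sum_{i\in Q}\chi_i(X)$.*

*(c) If all pending pairs of $X$ are blue and $Z$ is a set of red seeds, then $XZ\preceq XB^LZ$.*

We prove Theorem 2 in Sec. V and derive its consequences here.

**Theorem 3 (Timing).** *In a tame instance, let $S$ be a seed group with any number of promotions, and let $S^{(1)}$ seed the same pairs in the first promotion. Then*
$$|\sigma(S^{(1)})-\sigma(S)|\le\tfrac32\eta\,\sigma(S).$$

*Proof.* Delete repeated pairs, keeping their first occurrences. Let $S^{(t)}$ follow $S$ before promotion $t$ and place all remaining seeds in promotion $t$. To compare $S^{(t)}$ with $S^{(t+1)}$, condition on the configuration $X$ after promotion $t-1$. Color the seeds $Y$ of promotion $t$ blue. Color the later seeds $Z$ and all earlier adoptions red. The two schedules lead to $X(Y\cup Z)$ and $XYB^LZ$.

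The blue total of $\Phi(XYB^LZ)$ is the conditional expected importance $s_t$ gained in promotion $t$ of $S$. By Theorem 2(c), $\Phi(XYB^LZ)-\Phi(XYZ)$ is a transfer. Its size is at most $s_t/(1-\eta)\le\frac54s_t$, and the blue total of $\Phi(XYZ)$ is at most $s_t$.

The configurations $XYZ$ and $X(Y\cup Z)$ differ only in blue snapshots. By Theorem 2(b), the two conditional spreads differ by at most $(\frac54\eta+\zeta)s_t\le\frac32\eta s_t$. Average over $X$ and sum over $t$, using $\sum_t\mathbb E s_t=\sigma(S)$. ∎

**Lemma 1.** *Let $\gamma=1+\eta/5$. If $\pi\pi'o$ is a sequence of distinct pairs, then $\Delta(o\mid\pi\pi')\le\gamma\,\Delta(o\mid\pi)$.*

*Proof.* First let $\pi'$ be one pair $j$, and condition on the configuration $X$ after $\pi$. If $j$ or $o$ is already adopted, the two gains are equal. Otherwise give each its own new label. Applying Theorem 2(c) with both colorings yields
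$$\Delta(o\mid\pi j)\le\chi_o(X\{j\}\{o\}),\qquad \chi_o(X\{o\}\{j\})\le\Delta(o\mid\pi).$$
The two displayed configurations coincide unless $j$ and $o$ have the same user. In that case they differ in two snapshots, and Theorem 2(b) with (2) bounds the ratio of the credits by $1+2\kappa\zeta$.

Fewer than $m$ pairs of a general $\pi'$ share a user with $o$. The total factor is therefore at most $e^{2M\zeta}\le e^{0.175\eta}\le\gamma$. ∎

**Theorem 4.** *On tame instances, SEJL uses $\mathrm{poly}(n,m,\kappa,1/\epsilon)$ simulations and, with high probability, achieves ratio $\alpha-\epsilon$, where*
$$\alpha=\Bigl(1-\frac1e\Bigr)\frac{(1-3\eta/2)^2}{(1+3\eta/2)(1+\eta/5)}\ \ge\ \max\Bigl\{1-\frac1e-3\eta,\ 0.22\Bigr\}.$$

*Proof.* Assume some seed is affordable, so $\mathrm{OPT}\ge1$. Let $O$ be the set of pairs of an optimal seed group, and put
$$\Lambda=\frac{1-3\eta/2}{(1+3\eta/2)\gamma}\,\mathrm{OPT}.$$
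For any $\pi$, running the optimal seed group and then seeding the other pairs of $\pi$ yields at least $\mathrm{OPT}$. By two applications of Theorem 3, the sequence $\pi$ followed by $O\setminus\pi$ has value at least $\gamma\Lambda$. Lemma 1 then gives
$$\Lambda\le f(\pi)+\sum_{o\in O\setminus\pi}\Delta(o\mid\pi).\tag{3}$$

Order $O$ greedily by true gains, ignoring costs. Let $P$ consist of its first $\min\{3,|O|\}$ pairs. We claim that the run from $P$ reaches value at least $(1-1/e)\Lambda-2nm\tau$. This is immediate if $f(P)\ge\Lambda$, and follows from (3) if no pair of $O$ is rejected.

Otherwise, let $j_1,\dots,j_r$ be the pairs appended before the first rejection of a pair $j_{r+1}\in O$. Write $\pi_i=Pj_1\cdots j_i$ and $b'=b-c(P)>0$. When $j_i$ is selected, all of $O\setminus\pi_{i-1}$ is still in $U$ and costs at most $b'$. Thus (3) implies
$$\Lambda-nm\tau-f(\pi_{i-1})\le\frac{b'}{c_{j_i}}\bigl(\Delta(j_i\mid\pi_{i-1})+\tau\bigr).$$
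The positive part of $\Lambda-nm\tau-f(\pi_i)-i\tau$ therefore shrinks by a factor of at most $\exp(-c_{j_i}/b')$ at step $i$. Since $\sum_{i\le r+1}c_{j_i}>b'$,
$$f(\pi_{r+1})\ge(1-1/e)\Lambda+f(P)/e-2nm\tau.$$
By Lemma 1 and the ordering of $O$, the gain $\Delta(j_{r+1}\mid\pi_r)$ is at most $\gamma$ times each of the three gains in $P$. It is thus at most $1.04f(P)/3\le f(P)/e$, which proves the claim.

Choosing the best run by its estimate loses at most $2\tau$. By Theorem 3, launching its pairs together retains a factor $1-3\eta/2$. The total additive loss is at most $\epsilon\le\epsilon\,\mathrm{OPT}$. ∎

## V. Detailed Derivation for the Dynamics

Call a user *open* if she has not adopted every item. We prove Theorem 2 for configurations with at most $N$ open users, by induction on $N$, for all label sets and colorings. For $N=0$, no adoption is possible and all the differences vanish. Assume the theorem for $N-1$.

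### A. The Effect of One User

Fix a user $v$ and a set $A\ne I$ of items she already owns. An *outcome* $\xi$ at $v$ is a possibly empty set of further items, each pending with a label and a snapshot. In the cascade model, an empty outcome also specifies the failed set of $v$. A *context* specifies the rest of the configuration. Write $X[\xi]$ for their combination.

**Lemma 2.** *For every context with at most $N-1$ open users other than $v$, there is a number $C>0$ with the following properties.*

*(a) $\|\Phi(X[\xi])-\Phi(X[\xi'])\|_1\le3C$ for all outcomes $\xi,\xi'$.*

*(b) In $X[\xi]$, each pair of $\xi$ has credit at least $C/(2M)$, and these credits sum to at most $3C/2$. In the cascade model, the credit of such a pair equals $C$.*

*Proof.* To *complete* a configuration, give $v$ every missing item as a pending pair with snapshot $I$ and a new label $*$. Color $*$ red and all other labels blue. Completed configurations have at most $N-1$ open users, so the induction hypothesis applies to them. Let $Y_0$ be the completion of an empty outcome, and set $C=\Phi_*(Y_0)$.

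To *release* a pair labeled $*$, give it a blue label and then change its snapshot. Relabeling is an exact transfer whose size is the pair's credit. By Theorem 2(b) and $\zeta\le\eta$, the whole release is a transfer of that size.

Run ordinary diffusion from $X[\xi]$ and follow its completion. The initial completion arises from $Y_0$ by releasing the pairs of $\xi$. Each later step acts on the completion as $B$, followed by the release of the items that $v$ actually adopted in that step. This is because trials aimed at other users depend on $v$ only through the pairs that fire and their snapshots. By Theorem 2(a), the conditional expected change under each $B$ is a transfer.

Let $Y$ be the final completion. Then $\Phi(Y)-\Phi(Y_0)=\mathbf d+\mathbf e$ is a transfer of some size $g$. The red coordinate starts at $C$ and stays nonnegative, so
$$g\le C/(1-\eta)\le5C/4.$$
Only red pairs remain pending in $Y$. The blue part of $\Phi(Y)$ is therefore exactly $\Phi(X[\xi])$. It lies within $(1+\eta)g\le3C/2$ of the blue part of $\Phi(Y_0)$, which does not depend on $\xi$. This proves (a).

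For (b), give the pairs of $\xi$ distinct new labels, which does not affect credits. Their coordinates vanish in $\Phi(Y_0)$, so their credits sum to at most $3C/2$. To bound the credit of one pair $i$ from below, release it first. By (2), its coordinate of $\mathbf d$ is then at least $\chi_i(Y_0)\ge C/M$. Hence
$$\chi_i(X[\xi])\ge C/M-\eta g\ge C/(2M).$$
In the cascade model, a nonempty outcome differs from $Y_0$ only in a label. ∎

By part (a), two outcome distributions at total variation distance $t$ give values of $\Phi$ within $3Ct$ in $\ell_1$.

### B. Changing Snapshots

We prove Theorem 2(b) for $N$. It concerns only the perception model.

The snapshots of $Q$ matter only in the first firing. Interpolate the rates of that firing linearly from $X$ to $X'$, with parameter $t\in[0,1]$. Let $\varphi(t)$ be the resulting value of $\Phi$, and $\chi(t)$ the total credit of $Q$. Each interpolated rate satisfies $|\dot h_i|\le\delta h_i$.

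Let $P_i$ denote the probability in (1). The function $(1-e^{-H})/H$ is decreasing, so $0\le\partial P_i/\partial h_i\le P_i/h_i$. Increasing $h_i$ lowers the probability of every other parent and of non-adoption. Consequently, the derivative in $t$ of the outcome distribution at an open user $v$ has $\ell_1$ norm at most $2\delta\nu_v$. Here $\nu_v$ is the expected number of children of $Q$ at $v$.

Outcomes at different users are independent. Differentiate their product distribution, and in the term for $v$ condition on all other outcomes. By Lemma 2(a), this term has norm at most $3\delta\nu_vC$. In the same context, Lemma 2(b) shows that the children of $Q$ at $v$ have expected total credit at least $\nu_vC/(2M)$. Averaging over contexts and summing over users gives
$$\|\varphi'(t)\|_1\le6\delta M\,\chi(t).$$
Applying this with a separate label for $Q$ gives $\chi'(t)\le6\delta M\chi(t)$. Therefore
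$$\|\varphi(1)-\varphi(0)\|_1\le(e^{6\delta M}-1)\chi(0)\le\zeta\chi(0).\qquad∎$$

### C. Exchanging Two Operations

**Lemma 3.** *Let $X$ have at most $N$ open users.*

*(a) $XRB\preceq XJ\preceq XBR$.*

*(b) If all pending pairs of $X$ are blue and $Z$ is a set of red seeds, then $XZB\preceq XBZ$.*

*Proof.* The first relation in (a) follows from the second by exchanging the colors. On each side of the remaining two relations, all pending pairs of $X$ are fired, and outcomes at different users are independent. We may therefore replace the outcome distributions one user at a time. Fix an open user $v$ with adoption set $A$, condition on the other outcomes, and take $C$ from Lemma 2. It suffices to show that the replacement at $v$ is a transfer.

*Cascade model.* Part (b) only relabels $v$ from red to blue when it is both seeded and successfully influenced.

For (a), move all blue attempts ahead of all red attempts by adjacent swaps. Consider moving a blue $u$ ahead of a red $u'$, conditional on all earlier attempts having failed. Let $\Phi_u$ and $\Phi_{u'}$ be the values when the respective attempt succeeds. Let $\Phi_0$ be the expected value when both fail, which is the same in both orders. With $\omega=\omega_v(u,u';F)$ and $\omega'=\omega_v(u',u;F)$, the change is
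$$\omega(\Phi_u-\Phi_0)-\omega'(\Phi_{u'}-\Phi_0).$$
Its part $\min\{\omega,\omega'\}(\Phi_u-\Phi_{u'})$ is an exact transfer of size $g=\min\{\omega,\omega'\}C$. The remainder has norm at most $3C|\omega-\omega'|\le3\delta g=\eta g$.

*Perception model.* We use one consequence of (1). Suppose every rate aimed at a pair changes by a factor of at most $1+\delta$, in either direction. Then so does $(1-e^{-H})/H$, because it decreases in $H$ while $1-e^{-H}$ increases. Each parent's probability thus changes by at most $3\delta$ times itself. The distribution of the parent, including non-adoption, moves in total variation by at most
$$3\delta(1-e^{-H}).\tag{4}$$

For $y\notin A$, let $\beta_y$ and $\rho_y$ be the total blue and red rates aimed at $(v,y)$, evaluated at $A$. Balance gives $\beta_z\le\kappa\beta_y$ for all $y,z\notin A$. Let $D$ be the set of items receiving a blue point.

For (a), put $q=\sum_y\beta_ye^{-\beta_y}(1-e^{-\rho_y})$. Since $\Pr[D\ne\emptyset,\ y\notin D]\le M\beta_ye^{-\beta_y}$,
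$$\sum_y\Pr[D\ne\emptyset,\ y\notin D]\,(1-e^{-\rho_y})\le Mq.\tag{5}$$
We turn the outcome of $J$ into that of $BR$ in three stages.

1. *Parents.* Assign each item of $D$ to its earliest blue point. This changes only labels and is an exact transfer. Given exactly one blue point and at least one red point, a red point is first with probability at least $1/2$. By Lemma 2(b), the size is $g\ge qC/(4M)$.
2. *Snapshots.* Give the pairs of $D$ the snapshot $A\cup D$. This changes something only if $D\ne\emptyset$ and an item outside $D$ has a red point. By (5), Sec. V-B and Lemma 2(b), the error is at most $Mq\cdot\zeta\cdot3C/2$.
3. *Rates.* Redraw the red trials for items outside $D$ using the rates at $A\cup D$. New red pairs take the final adoption set as their snapshot. The distribution is unchanged if $D=\emptyset$. By (4), (5) and Lemma 2(a), the error is at most $3\delta Mq\cdot3C$.

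The total error is at most
$$(10.5\,\delta M^2+9\,\delta M)\,qC\le20\,\delta M^2qC\le80\,\delta M^3g=\eta g.\tag{6}$$

For (b), let $Z_v$ be the items outside $A$ seeded at $v$. If it is empty, the two distributions agree. Otherwise fix $z\in Z_v$ and put $q=1-e^{-\beta_z}$. Then
$$\Pr[D\ne\emptyset]\le\sum_y(1-e^{-\beta_y})\le Mq.$$
We turn the outcome of $BZ$ into that of $ZB$ in the same three stages.

1. Give the items of $D\cap Z_v$ their seed labels. This is the negative of an exact transfer of size $g\ge qC/(2M)$.
2. Give the seeds the snapshot $A\cup Z_v$, and the other new pairs the final adoption set. This changes nothing unless $D\ne\emptyset$, so the error is at most $Mq\cdot\zeta\cdot3C/2$.
3. Redraw the blue trials for items outside $A\cup Z_v$ using the rates at $A\cup Z_v$, assigning snapshots as in stage 2. By (4), the error is at most $3\delta Mq\cdot3C$.

Inequality (6) applies again. ∎

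### D. Completing the Induction

Since $\Phi(X)=\Phi(XJ)$, Lemma 3(a) gives $XRB\preceq X\preceq XBR$ for every configuration with at most $N$ open users. No operation increases the number of open users, so both relations can be iterated.

A round $BR$ with no adoption leaves nothing pending. Hence nothing is pending after $L$ rounds, and a further $B$ has no effect. Regrouping the operations gives
$$X\ \preceq\ X(BR)^L\ =\ X(BR)^LB\ =\ (XB)(RB)^L\ \preceq\ XB.$$
This is Theorem 2(a) for $N$.

For (c), part (a) and Lemma 3(b) give $XZ\preceq XZB\preceq XBZ$. All pending pairs of $XB$ are blue, so we can repeat this $L$ times. Part (b) was proved in Sec. V-B. This completes the induction and the proof of Theorem 2. ∎

## VI. Conclusion

When perception changes are small relative to item associations, in the sense of Definition 4, IM with dynamic perception has a constant approximation ratio on every network. For fixed $\kappa$ and $m$, the ratio tends to the optimal $1-1/e$ as $\delta\to0$, and a single promotion comes within $1+O(\delta)$ of every schedule. The same argument shows that the classical guarantee for submodular cascades tolerates a constant amount of order dependence.

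The constants are not optimized, and the exact boundaries remain open. For two items and large $\kappa$, the transition from constant-factor approximation to $n^{1-\epsilon}$ hardness lies between $\delta$ of order $\kappa^{-4}$ and of order $\kappa^{-1/2}$. For the cascade model, it lies between $\delta=1/15$ and $\delta=999$.
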